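\documentclass[10pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[colorlinks=true,allcolors=black]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{^{\top}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cS}{\mathcal{S}}

\title{A Sharp Frequency Count for the Bellman Regression of Output Feedback LQR under Multisines with Generic Amplitudes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
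\maketitle

\begin{abstract}
This article concerns the filtered input--output vector used to learn output feedback linear quadratic regulators for continuous-time systems. For a controllable and observable plant with $n$ states and $m$ inputs, this vector is known to have $r=n(m+1)$ linearly independent components. The Bellman regression needs more: $q=r(r+1)/2+mr$ \emph{quadratic} monomials must be independent along \emph{one} trajectory. We prove this stronger property with a sharp excitation requirement. Let $n\ge2$, let the data be noise free, and let the data-collection loop be stable or, more generally, nonresonant. For every multisine spectrum with $N$ lines and almost every choice of amplitudes and phases, the monomials span a space of dimension at least $\min\{q,2N-1\}$ along the forced response. Equality holds for equally spaced lines. Hence $\lceil(q+1)/2\rceil$ is the least number of lines that gives full rank regardless of the frequencies. With that many lines, $q$ data windows give a nonsingular value iteration regression for every initial state and almost every window length. We also show that $r+m+1$ well-chosen lines suffice, that no number of lines suffices for all amplitudes, and we bound the dimension in every polynomial degree.
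\end{abstract}

\section{Introduction}

Integral reinforcement learning solves a continuous-time linear quadratic regulation (LQR) problem from measured trajectories. Each step of policy iteration (PI) or value iteration (VI) becomes a linear regression whose regressors are integrals of quadratic monomials in the state and the input~\cite{Vrabie,Jiang,Bian}. When only an output is measured, the state is replaced by a vector $z$ of filtered inputs and outputs~\cite{Rizvi}. In both settings, the convergence results assume that the regression matrix has full column rank.

The linear structure of $z$ is now well understood. Consider a minimal plant with $n$ states, $m$ inputs and $p$ outputs. The main theorem of Chen, Liu, Wang, Lin and Fu~\cite{Chen} states that the $n(m+p)$ components of $z$, regarded as functions of the input, span a space of dimension $r=n(m+1)$. Xie et al.~\cite{Xie} found the rank $n(m+2)$ for a vector that also carries $n$ transient modes. A filter that produces $r$ coordinates directly is constructed in~\cite{Chen2}. Related non-minimal realizations are studied in~\cite{Bosso,Gao,Li}.

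Linear independence does not settle the rank of the Bellman regression. The theorem of~\cite{Chen} shows that this rank is at most
\[
q=\frac{r(r+1)}2+mr ,
\]
and equality is observed there in a simulation. In~\cite{Chen2}, sinusoids are applied and data are collected until the rank is seen to be full. The design in~\cite{Xie} avoids the quadratic regression altogether. Even for state feedback, Gie{\ss}ler et al.~\cite{Giessler} note the absence of an input condition that enforces the rank in advance. For linear regressors, such conditions count the spectral lines of the input~\cite{Boyd,Borghesi}. For polynomial regressors, the closest work we know is that of Karg et al.~\cite{Karg}. They prescribe a multisine state trajectory and give sufficient conditions that exclude coincidences among combinations of its frequencies. Harmonic multisines have many such coincidences.

This article extends the dimension theorem of~\cite{Chen} from linear functions over all inputs to polynomial functions along a single experiment. Assume that the plant is minimal, that $n\ge2$, and that the data-collection loop is stable or satisfies the weaker Assumption~\ref{ass:nonres}. Let the exploration signal have a spectrum $\cS$ with $N$ lines, where a sinusoid counts as two lines and a constant as one. Let $\rho$ be the dimension spanned by the Bellman monomials along the forced response. Our main result, Theorem~\ref{thm:main}, is that for \emph{every} $\cS$ and almost every choice of amplitudes and phases,
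\begin{equation}
\min\{q,\,2N-1\}\le\rho\le\min\{q,\,|\cS+\cS|\}.
\label{eq:main}
\end{equation}
The two sides agree when the lines are equally spaced. The exact number of lines that works for all frequencies is therefore $\lceil(q+1)/2\rceil$. Section~\ref{sec:choice} shows what changes when the frequencies may be chosen or the amplitudes are not generic. Theorem~\ref{thm:degree} gives two-sided bounds in every degree, and its degree-one case recovers the value $n(m+1)$ from one trajectory.

The proof scales the amplitudes so that one product of two lines dominates at each of $2N-1$ frequencies. The dominant products are then arranged to give a triangular system. Proving a generic rank by such a degeneration is a standard tropical technique~\cite{Draisma,JP}. For equally spaced lines, \eqref{eq:main} is an analogue of the maximal rank theorems for quadrics containing a general curve~\cite{BE,JP,Larson}. Those theorems do not apply here, because the trajectory is constrained by the plant dynamics and need not be an algebraic curve.

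Section~2 recalls the filters and the regression. Section~3 proves the dimension results, and Section~4 applies them to finite data. Section~5 evaluates the thresholds for the benchmark of~\cite{Chen}, and Section~6 concludes. A combinatorial construction is given in the appendix.

\emph{Notation:} The symbols $X\T$ and $X^*$ denote the transpose and the conjugate transpose, and $\col(\cdot)$ stacks vectors. For a finite set $\cS\subset\R$, $|\cS|$ is its cardinality and $k\cS$ is the set of sums of $k$ of its elements, with repetition allowed. Thus $\cS+\cS=2\cS$. Throughout, $d=r+m$, so that $q=(m+1)+(m+2)+\dots+d$.

\section{Preliminaries}

\subsection{Filtered State Parametrization}

The plant is
\begin{equation}
\dot x=Ax+Bu,\qquad y=Cx,\qquad x\in\R^n,\quad u\in\R^m,\quad y\in\R^p .
\end{equation}

\begin{assumption}\label{ass:min}
$(A,B)$ is controllable and $(C,A)$ is observable.
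\end{assumption}

Fix a monic Hurwitz polynomial $\Lambda$ of degree $n$. Each input and each output drives an $n$-dimensional filter with transfer function $\col(1,s,\dots,s^{n-1})/\Lambda(s)$. The filter states form $z\in\R^{n(m+p)}$. The joint state $\chi=\col(x,z)$ obeys a linear system $\dot\chi=\mathcal A\chi+\mathcal Bu$, whose reachable subspace we denote by $\mathcal R$.

The following lemma restates the theorem of~\cite{Chen}. We include a condensed version of their argument.

\begin{lemma}\label{lem:linear}
Under Assumption~\ref{ass:min}, $\dim\mathcal R=r=n(m+1)$, and the map $\chi\mapsto z$ is injective on $\mathcal R$.
\end{lemma}

\begin{proof}
A row vector annihilates $\mathcal R$ exactly when it annihilates $(sI-\mathcal A)^{-1}\mathcal B$. It therefore suffices to show that the $z$-rows of this matrix span a real space of dimension $r$ that contains the $x$-rows.

Multiply all rows by $\Lambda(s)$ and put $G(s)=(sI-A)^{-1}B$. The input filters span the $nm$-dimensional space $\mathcal P$ of polynomial rows of degree less than $n$. Modulo $\mathcal P$, the output filters give the rows of $CA^kG(s)$ for $0\le k<n$, and $x$ gives the rows of $\Lambda(A)G(s)$. By observability, the $z$-rows span $\mathcal P\oplus\{w\T G(s):w\in\R^n\}$. This space contains the $x$-rows, and its second summand has dimension $n$ by controllability.
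\end{proof}

Fix a matrix $S$ with $r$ rows such that $z_r=Sz$ is a coordinate system on $\mathcal R$, for example the selection matrix of~\cite{Chen}. Trajectories in $\mathcal R$ satisfy
\begin{equation}
\dot z_r=A_rz_r+B_ru ,
\label{eq:reduced}
\end{equation}
where $(A_r,B_r)$ is controllable. Moreover $\rank B_r=m$, because each input drives its own filter.

\subsection{Bellman Regression}

Put $\xi=\col(z_r,u)\in\R^d$. A \emph{Bellman form} is a quadratic form
\[
\xi\T X\xi=z_r\T Hz_r+2u\T Jz_r,\qquad H=H\T .
\]
Equivalently, $X$ is symmetric and its lower right $m\times m$ block is zero. These matrices form a space $\mathcal Q$ of dimension $q$.

Take $l$ windows $[t_0+(j-1)T,\,t_0+jT]$, $j=1,\dots,l$. Up to a choice of basis of $\mathcal Q$, the reduced VI regression matrix $\Omega_r$ of~\cite{Chen} is the matrix of the map
\begin{equation}
X\longmapsto\Big(\int_{t_0+(j-1)T}^{t_0+jT}\xi\T X\xi\,dt\Big)_{j=1,\dots,l}.
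\label{eq:VI}
\end{equation}

\subsection{Multisine Exploration}

The data are noise free and are collected under
\begin{equation}
u=K_0z+\nu,\qquad \nu(t)=\sum_{a=1}^Nv_ae^{\ii\omega_at}.
\end{equation}
The \emph{spectrum} $\cS=\{\omega_1<\dots<\omega_N\}$ satisfies $\cS=-\cS$. The vectors $v_a\in\C^m$ contain the amplitudes and phases of all channels. We call $v=(v_1,\dots,v_N)$ \emph{admissible} if $v_{N+1-a}=\bar v_a$ for all $a$, that is, if $\nu$ is real. The admissible $v$ form a real vector space of dimension $mN$, and ``almost every'' refers to Lebesgue measure on it.

Let $\mathcal A_0=\mathcal A+\mathcal B[\,0\ \ K_0\,]$.

\begin{assumption}\label{ass:nonres}
$\operatorname{Re}(\lambda+\lambda')\ne0$ for all eigenvalues $\lambda,\lambda'$ of $\mathcal A_0$, including $\lambda=\lambda'$.
\end{assumption}

\begin{remark}
This holds when $\mathcal A_0$ is Hurwitz, for example when $A$ is Hurwitz and $K_0=0$. Under Assumption~\ref{ass:min} it also holds for almost every $K_0$. Indeed, a violation gives $\lambda+\bar\lambda+\lambda'+\bar\lambda'=0$, so the fourfold Kronecker sum of $\mathcal A_0$ is singular. Its determinant is a polynomial in $K_0$, and it is nonzero at the stabilizing observer-based gain of~\cite{Rizvi}.
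\end{remark}

The \emph{forced response} is the solution $\chi^{\rm f}(t)=\sum_a(\ii\omega_aI-\mathcal A_0)^{-1}\mathcal Bv_ae^{\ii\omega_at}$. It lies in $\mathcal R$, and it is the steady state when $\mathcal A_0$ is Hurwitz. Along it,
\begin{equation}
\xi^{\rm f}(t)=\sum_{a=1}^N\xi_ae^{\ii\omega_at},
\end{equation}
where $\xi_a\in\C^d$ depends linearly on $v_a$. We write $\pi_a\in\C^r$ for the $z_r$-part of $\xi_a$.

\section{Intrinsic Dimension of the Bellman Regressors}

\subsection{Problem Formulation}

Define
\[
\rho(\cS,v)=\dim\{\,t\mapsto\xi^{\rm f}(t)\T X\xi^{\rm f}(t):X\in\mathcal Q\,\}.
\]
On $\mathcal R$, the vectors $z$ and $z_r$ are linear functions of each other. Hence $\rho$ is also the dimension spanned by all products $z_iz_j$ and $z_iu_k$ of the complete filtered vector along the forced response, and it does not depend on $S$.

\begin{problem}
Find the least $N$ such that $\rho(\cS,v)=q$ for every spectrum with $N$ lines and almost every $v$.
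\end{problem}

Exponentials with distinct frequencies are independent, so $\rho$ is the rank of the family of functionals
\begin{equation}
\ell_\sigma(X)=\sum_{\omega_a+\omega_b=\sigma}\xi_a\T X\xi_b,\qquad\sigma\in\cS+\cS ,
\label{eq:ell}
\end{equation}
on the complexification $\mathcal Q_\C$ of $\mathcal Q$. The sum runs over ordered pairs $(a,b)$. This rank makes sense for every $v\in\C^{mN}$, admissible or not.

\subsection{General Position of the Spectral Lines}

\begin{lemma}\label{lem:generic}
Let $E(v)$ be a matrix whose entries are polynomials in $v\in\C^{mN}$. Then $E$ attains its maximal rank over $\C^{mN}$ at almost every admissible $v$.
\end{lemma}

\begin{proof}
A real basis of the admissible space is a complex basis of $\C^{mN}$. In these coordinates, a nonzero minor of maximal size is a nonzero polynomial. Its real zeros form a null set.
\end{proof}

We say that the $\xi_a$ are in \emph{general position} if every set of at most $d$ of them is linearly independent, and every set of at most $r$ of the $\pi_a$ is linearly independent.

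\begin{lemma}\label{lem:gp}
Under Assumptions~\ref{ass:min} and~\ref{ass:nonres}, the $\xi_a$ are in general position for every $\cS$ and almost every $v$.
\end{lemma}

\begin{proof}
Let $\mathcal K(s)=\{\col(\pi,\mu)\in\C^d:s\pi=A_r\pi+B_r\mu\}$. By controllability this space has dimension $m$. The map $v_a\mapsto\xi_a$ takes values in $\mathcal K(\ii\omega_a)$. It is injective, because $\nu=u-K_0z$ is a linear function of $\xi$ on $\mathcal R$. So it is a bijection from $\C^m$ onto $\mathcal K(\ii\omega_a)$.

By Brunovsk\'y's theorem~\cite{Brunovsky}, a real change of state and input coordinates and a state feedback turn~\eqref{eq:reduced} into $m$ integrator chains,
\begin{equation}
\dot\eta_{i,j}=\eta_{i,j+1},\qquad 1\le i\le m,\quad 0\le j<\kappa_i,\qquad \textstyle\sum_i\kappa_i=r .
\label{eq:brunovsky}
\end{equation}
The $\eta_{i,j}$ with $j<\kappa_i$ are coordinates for $z_r$. Together with the new inputs $\eta_{i,\kappa_i}$, they are coordinates for $\xi$. The space $\mathcal K(s)$ consists of the vectors $\eta_{i,j}=\gamma_is^j$ with $\gamma\in\C^m$.

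Put $e_i=\sum_{k<i}(\kappa_k+1)$. The choice $\gamma_i=s^{e_i}$ gives a vector with coordinates $1,s,\dots,s^{d-1}$. The choice $\gamma_i=s^{\sum_{k<i}\kappa_k}$ gives a vector whose $z_r$-part has coordinates $1,s,\dots,s^{r-1}$. By the Vandermonde determinant, each of the finitely many independence conditions holds for some $v\in\C^{mN}$. Lemma~\ref{lem:generic} completes the proof.
\end{proof}

\subsection{Arbitrary Frequencies}

Many products $\xi_a\T X\xi_b$ may contribute to the same functional $\ell_\sigma$. We first find $2N-1$ of them that can be isolated simultaneously, whatever the frequencies are.

Choose a subset of $\{1,\dots,N\}$ containing $1$ and $N$. Call its elements \emph{centers} and the other indices \emph{leaves}. The associated \emph{staircase} is the graph whose edges are the unordered pairs $\{c,b\}$ such that $c$ is a center and no center lies strictly between $c$ and $b$. Loops $\{c,c\}$ are included. With $k$ centers, there are $k$ loops, $k-1$ edges between consecutive centers, and two edges at each leaf. A staircase therefore has $2N-1$ edges.

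\begin{lemma}\label{lem:weights}
Fix real numbers $\omega_1<\dots<\omega_N$ and a staircase. There are real weights $h_1,\dots,h_N$ such that, for every edge $\{i,j\}$ and every other pair $\{a,b\}$,
\[
\omega_a+\omega_b=\omega_i+\omega_j\quad\Longrightarrow\quad h_a+h_b>h_i+h_j .
\]
In particular, distinct edges have distinct frequency sums.
\end{lemma}

\begin{proof}
Let $\phi(\omega)=\sum_c|\omega-\omega_c|$, where $c$ runs over the centers. Put $h_a=\phi(\omega_a)-\varepsilon$ at centers and $h_a=\phi(\omega_a)$ at leaves. Order the pairs so that $i\le j$ and $a\le b$. Since the frequency sums agree, there are two cases.

If $i<a\le b<j$, then $a$ and $b$ are leaves and $\phi$ is affine on $[\omega_i,\omega_j]$. The two sums of values of $\phi$ are equal. One of $i,j$ is a center, so the inequality holds for every $\varepsilon>0$.

If $a<i\le j<b$, then by convexity each summand of $\phi$ contributes at least as much to $\{a,b\}$ as to $\{i,j\}$. The summand of a center in $\{i,j\}$ contributes $\omega_b-\omega_a$ and $\omega_j-\omega_i$, respectively, and the former is larger. The inequality holds for small $\varepsilon$.

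There are finitely many pairs, so one $\varepsilon>0$ works for all of them.
\end{proof}

Next we select edges that give independent functionals. A \emph{labelling} assigns distinct labels from $\{m+1,\dots,d\}$ to some or all of the centers. An edge is \emph{owned} by its labelled endpoint with the largest label. An edge without a labelled endpoint has no owner. A labelling is \emph{feasible} if each center with label $L$ owns at most $L$ edges.

\begin{lemma}\label{lem:independent}
Let the $\xi_a$ be in general position and let the labelling be feasible. Then the functionals $X\mapsto\xi_c\T X\xi_b$, indexed by the owned edges $\{c,b\}$, are linearly independent on $\mathcal Q_\C$.
\end{lemma}

\begin{proof}
Suppose that there is a nontrivial linear relation. Grouping its terms by owner gives
\begin{equation}
\sum_{c'}\xi_{c'}\T X\theta_{c'}=0\qquad\text{for all }X\in\mathcal Q_\C ,
\label{eq:relation}
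\end{equation}
where $\theta_{c'}$ is a linear combination of the $\xi_b$ such that $c'$ owns $\{c',b\}$. Among the centers that own an edge with a nonzero coefficient, let $c$ have the smallest label $L$.

Let $W$ be the span of the vectors $\xi_{c'}$ at centers with label greater than $L$. There are at most $d-L$ such centers. The combination $\theta_c$ is nontrivial and involves at most $L$ indices, none of which is such a center. General position gives $\theta_c\notin W$.

At most $d-L+1\le r$ centers have label at least $L$. By general position of the $\pi_a$, there is a vector $f\in\C^d$ whose last $m$ entries are zero, with $f\T W=0$ and $f\T\xi_c=1$. For any $g\in\C^d$ with $g\T W=0$, the matrix $X=fg\T+gf\T$ belongs to $\mathcal Q_\C$ and annihilates $W$. For this $X$, relation~\eqref{eq:relation} reduces to
\[
g\T\big(\theta_c+(f\T\theta_c)\,\xi_c\big)=0 .
\]
Since $g$ is arbitrary, $\theta_c+(f\T\theta_c)\xi_c\in W$. Applying $f\T$ gives $2f\T\theta_c=0$. Hence $\theta_c\in W$, a contradiction.
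\end{proof}

The labels add up to $q$. The next lemma shows that this total can be reached with at most one edge left over.

\begin{lemma}\label{lem:labelling}
Let $r,m\ge1$ be integers such that $r$ is even or $r\ge m+7$, and put $N_*=\lceil(q+1)/2\rceil$. For every $1\le N\le N_*$, some staircase on $N$ vertices has a feasible labelling with $\min\{q,2N-1\}$ owned edges.
\end{lemma}

The construction is in Appendix~\ref{app:labelling}.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:min} and~\ref{ass:nonres} hold and let $n\ge2$. For every spectrum $\cS$ with $N$ lines and almost every admissible $v$,
\[
\min\{q,\,2N-1\}\le\rho(\cS,v)\le\min\{q,\,|\cS+\cS|\}.
\]
The upper bound holds for all $v$. If the lines are equally spaced, then $\rho(\cS,v)=\min\{q,2N-1\}$ for almost every $v$. Consequently, $\rho(\cS,v)=q$ for every spectrum with $N$ lines and almost every $v$ if and only if
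\begin{equation}
N\ge\frac{q+1}2,\qquad q=\frac{n(m+1)\big(n(m+1)+2m+1\big)}2 .
\label{eq:threshold}
\end{equation}
\end{theorem}

\begin{proof}
The upper bound follows by counting the functionals~\eqref{eq:ell}. By Lemma~\ref{lem:generic}, it suffices to attain the lower bound at one point of $\C^{mN}$, which need not be admissible.

If $r=n(m+1)$ is odd, then $n\ge3$ and $m\ge2$, so $r\ge3m+3\ge m+7$. Thus Lemma~\ref{lem:labelling} applies. Use Lemma~\ref{lem:gp} to fix $v$ with the $\xi_a$ in general position. If $N>N_*$, set $v_a=0$ for $a>N_*$ and work with the first $N_*$ lines; Lemmas~\ref{lem:weights} and~\ref{lem:independent} do not use the symmetry of $\cS$. We may therefore assume $N\le N_*$.

Take the labelled staircase of Lemma~\ref{lem:labelling} and the weights of Lemma~\ref{lem:weights}. Replace $v_a$ by $\tau^{h_a}v_a$, with $\tau>0$. For an owned edge $\{c,b\}$ and $\sigma=\omega_c+\omega_b$,
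\[
\tau^{-h_c-h_b}\,\ell_\sigma(X)\longrightarrow(2-\delta_{cb})\,\xi_c\T X\xi_b\qquad\text{as }\tau\to0 ,
\]
where $\delta_{cb}$ is the Kronecker delta. By Lemma~\ref{lem:independent}, these $\min\{q,2N-1\}$ limits are independent. Independence is an open condition, so the corresponding $\ell_\sigma$ are independent for small $\tau$. This proves the lower bound.

Equally spaced spectra exist for every $N$ and satisfy $|\cS+\cS|=2N-1$. The remaining assertions follow.
\end{proof}

\begin{remark}
An equally spaced spectrum consists of a constant and consecutive harmonics when $N$ is odd, and of consecutive odd harmonics when $N$ is even. For the zero-mean multisine with frequencies $\omega,2\omega,\dots,k\omega$, the theorem gives $\min\{q,4k-1\}\le\rho\le\min\{q,4k+1\}$. This determines the required $k$ to within one. The case $n=1$, which the theorem omits, needs no filter, since the state is then a multiple of a measured output.
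\end{remark}

\subsection{Chosen Frequencies and Exceptional Amplitudes}\label{sec:choice}

The count~\eqref{eq:threshold} is quadratic in $r$. It becomes linear if coincidences among frequency sums are avoided, a classical device in the measurement of Volterra kernels~\cite{BTC}; see also~\cite{Karg}. Call $\cS$ a \emph{Sidon spectrum} if each nonzero element of $\cS+\cS$ arises from only one unordered pair. Rationally independent positive frequencies give such spectra for every $N$.

\begin{proposition}\label{prop:sidon}
Let Assumptions~\ref{ass:min} and~\ref{ass:nonres} hold.
\begin{enumerate}
\item[(a)] If $\cS$ is a Sidon spectrum and $N\ge d+1$, then $\rho=q$ whenever the $\xi_a$ are in general position, and so for almost every $v$.
\item[(b)] For any $\cS$ and $v$, $\rho=q$ requires $N\ge d$. If $r>m^2+2$, it requires $N\ge d+1$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Suppose that all $\ell_\sigma(X)$ vanish. Then $\xi_a\T X\xi_b=0$ whenever $\omega_a+\omega_b\ne0$. For fixed $a$ this covers $N-1\ge d$ indices $b$, whose vectors span $\C^d$. Hence $X\xi_a=0$ for all $a$, and $X=0$.

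(b) If $N<d$, a nonzero linear form vanishes along $\xi^{\rm f}$. Its product with a component of $z_r$ is a nonzero Bellman form that vanishes along $\xi^{\rm f}$.

If $N=d$, then $\lceil d/2\rceil$ unordered pairs have sum zero, so $\rho\le d(d+1)/2-\lceil d/2\rceil+1$. Since $q=d(d+1)/2-m(m+1)/2$, full rank requires $d\le m(m+1)+2$. This is the inequality $r\le m^2+2$.
\end{proof}

The exceptional set of amplitudes in Theorem~\ref{thm:main} cannot be removed by adding lines, even if the linear regressors are required to be independent.

\begin{proposition}\label{prop:bad}
Let Assumptions~\ref{ass:min} and~\ref{ass:nonres} hold and let $n\ge2$. For every equally spaced spectrum with $N\ge d$ lines, there is an admissible $v$ with all $v_a\ne0$ such that the $d$ components of $\xi^{\rm f}$ are linearly independent, but $\rho\le2d-1<q$.
\end{proposition}

\begin{proof}
Let the spacing be $2\omega$ and put $w(t)=\cos^{N-1}\omega t$. This function has a nonzero coefficient at each line of $\cS$ and has no other lines. In the coordinates~\eqref{eq:brunovsky}, set $\eta_{i,j}=w^{(e_i+j)}$ for $0\le j\le\kappa_i$. The coefficient of this real trajectory at $\omega_a$ is a nonzero element of $\mathcal K(\ii\omega_a)$. By the proof of Lemma~\ref{lem:gp}, the trajectory is the forced response to an admissible $v$ with all $v_a\ne0$.

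Its coordinates are $w,\dot w,\dots,w^{(d-1)}$, which are independent because $N\ge d$. Each of them is $\cos^{N-d}\omega t$ times a form of degree $d-1$ in $\cos\omega t$ and $\sin\omega t$. Their pairwise products are $\cos^{2(N-d)}\omega t$ times binary forms of degree $2d-2$, and so they span at most $2d-1$ dimensions. Finally, $r\ge4$ gives $q>d+(d-1)$.
\end{proof}

\subsection{Arbitrary Degree}

Let $D_k$ be the dimension spanned by the monomials of degree $k$ in $z$ along the forced response. Put $q_k=\binom{r+k-1}{k}$. The proof below adapts the perturbation idea behind Amitsur's lemma on locally dependent operators~\cite{Amitsur}.

\begin{theorem}\label{thm:degree}
Let Assumptions~\ref{ass:min} and~\ref{ass:nonres} hold. For every spectrum with $N$ lines and almost every admissible $v$, we have $D_1=\min\{r,N\}$ and
\[
\min\{q_k,\,N-r+1\}\le D_k\le\min\{q_k,\,|k\cS|\}\qquad\text{for all }k\ge1 .
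\]
Thus $q_k+r-1$ lines give $D_k=q_k$ for every spectrum, whereas an equally spaced spectrum needs at least $1+(q_k-1)/k$ lines.
\end{theorem}

\begin{proof}
We may replace $z$ by $z_r$. The value of $D_1$ follows from Lemma~\ref{lem:gp}. The upper bound follows by counting monomials and frequencies, and $|k\cS|=k(N-1)+1$ for equally spaced lines.

For the lower bound, fix $k$ and vectors $\xi_a$ in general position. For $c\in\C^N$ put $w_c(t)=\sum_ac_a\pi_ae^{\ii\omega_at}$. Let $E_j(c)$ map a complex form $F$ of degree $j$ to the function $F(w_c)$. Choose $c\ne0$ at which $E_1,\dots,E_k$ all have maximal rank. By Lemma~\ref{lem:generic}, it suffices to bound $\rank E_k(c)$. If $E_k(c)$ is injective, we are done. Otherwise let $j\le k$ be the least degree for which $E_j(c)$ has a nonzero kernel element $F$.

The rank of $E_j$ is constant near $c$. Hence $F$ extends to an analytic family $F_{c'}$ with $F_{c'}(w_{c'})=0$. Differentiating with respect to $c'_a$ at $c$ shows that the function
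\[
\psi_a(t)=e^{\ii\omega_at}\,\pi_a\T\nabla F(w_c(t))
\]
lies in the image of $E_j(c)$. By minimality of $j$, the function $\nabla F(w_c)$ is not identically zero. Let $\sigma_0$ be its highest frequency and let $g\ne0$ be the coefficient there.

By general position, $\pi_a\T g=0$ for at most $r-1$ indices. For the other indices, the functions $\psi_a$ have distinct highest frequencies $\sigma_0+\omega_a$, so they are independent. Thus $\rank E_j(c)\ge N-r+1$. Multiplication by the $(k-j)$th power of a nonzero component of $w_c$ embeds the image of $E_j(c)$ in that of $E_k(c)$. This proves the bound for each $k$, and a countable union of null sets is null.
\end{proof}

\section{Rank Guarantees for Model-Free Output Feedback LQR}

We now pass from the forced response to finitely many windows of an actual trajectory. The results concern the rank of the regression matrices. When $\chi(0)\notin\mathcal R$, the Bellman equations still carry the decaying parametrization error of~\cite{Rizvi,Chen}.

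\subsection{Reduced VI}

\begin{theorem}\label{thm:data}
Let Assumptions~\ref{ass:min} and~\ref{ass:nonres} hold. Fix $\cS$ and an admissible $v$, and write $\rho=\rho(\cS,v)$.
\begin{enumerate}
\item[(a)] For every initial state, every $t_0\ge0$ and every $l\ge\rho$, we have $\rank\Omega_r\ge\rho$ for all $T>0$ outside a set with no finite accumulation point.
\item[(b)] Along the forced response, $\rank\Omega_r\le\rho$ for every choice of windows. If $\mathcal A_0$ is Hurwitz and $l,T$ are fixed, then for every initial state the distance from $\Omega_r$ to the matrices of rank at most $\rho$ decays exponentially as $t_0\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The difference $\xi-\xi^{\rm f}$ is a combination of functions $t^je^{\lambda t}$, where $\lambda$ is an eigenvalue of $\mathcal A_0$. Hence $\xi\T X\xi-(\xi^{\rm f})\T X\xi^{\rm f}$ is an exponential polynomial with exponents of the forms $\lambda+\ii\omega_a$ and $\lambda+\lambda'$. By Assumption~\ref{ass:nonres}, none of these lies on the imaginary axis. A form that vanishes along $\xi$ must therefore vanish along $\xi^{\rm f}$. So there are $\rho$ independent functions of the form $\xi\T X\xi$.

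Their antiderivatives vanishing at $t_0$ are independent entire functions. After a change of basis, we can write them as
\[
\Phi_i(t_0+t)=t^{o_i}+O(t^{o_i+1}),\qquad 1\le o_1<\dots<o_\rho .
\]
Then
\[
\det\big[\Phi_i(t_0+jT)\big]_{i,j=1}^{\rho}=T^{o_1+\dots+o_\rho}\big(\det[j^{o_i}]+O(T)\big).
\]
The determinant on the right is nonzero, since by Descartes' rule of signs a nonzero polynomial with at most $\rho$ terms has at most $\rho-1$ positive roots. The left side is thus a nonzero entire function of $T$. Taking successive differences in $j$ turns its entries into the window integrals in~\eqref{eq:VI}.

(b) Along the forced response, the map~\eqref{eq:VI} factors through a space of dimension $\rho$. If $\mathcal A_0$ is Hurwitz, then $\xi^{\rm f}$ is bounded and $\xi-\xi^{\rm f}$ decays exponentially.
\end{proof}

\begin{corollary}\label{cor:design}
Let Assumptions~\ref{ass:min} and~\ref{ass:nonres} hold and let $n\ge2$. Choose any spectrum with at least $(q+1)/2$ lines, or a Sidon spectrum with at least $d+1$ lines. Draw $v$ from any probability density on the admissible space. With probability one, for every initial state and every $t_0\ge0$, the matrix $\Omega_r$ built from $q$ windows is nonsingular for almost every $T$.
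\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:main} or Proposition~\ref{prop:sidon}(a) with Theorem~\ref{thm:data}(a).
\end{proof}

This design of $\nu$ uses only $n$ and $m$. The number of windows is minimal, since there are $q$ unknowns. With fewer lines, transients can raise the rank above $\rho$, but part~(b) shows that in a stable loop this extra rank fades with the transients.

\subsection{Reduced PI}

Let $R>0$ be the input weight and let $K$ be the current gain. The PI matrix $\Psi_r$ of~\cite{Chen} maps the unknowns $(P,K^+)$, with $P=P\T$, to the window integrals of
\begin{equation}
\frac{d}{dt}\big(z_r\T Pz_r\big)+2(u-Kz_r)\T RK^+z_r .
\label{eq:PI}
\end{equation}

\begin{proposition}\label{prop:PI}
Let Assumption~\ref{ass:min} hold. If $\chi(0)\in\mathcal R$, for example $\chi(0)=0$, and $A_K=A_r+B_rK$ is Hurwitz, then $\rank\Psi_r=\rank\Omega_r$.
\end{proposition}

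\begin{proof}
By~\eqref{eq:reduced}, expression~\eqref{eq:PI} equals the Bellman form
\[
z_r\T(A_K\T P+PA_K)z_r+2(u-Kz_r)\T(B_r\T P+RK^+)z_r .
\]
If this is the zero form, setting $u=Kz_r$ gives $A_K\T P+PA_K=0$. Hence $P=0$, and then $K^+=0$. The map from $(P,K^+)$ to $\mathcal Q$ is therefore an injection between spaces of dimension $q$. So $\Psi_r$ is $\Omega_r$ times an invertible matrix.
\end{proof}

For such initial states, one data set from Corollary~\ref{cor:design} makes the PI regression nonsingular at every stabilizing gain.

\begin{remark}[State feedback]
The proofs of Theorems~\ref{thm:main} and~\ref{thm:data} use the filters only to obtain a controllable pair~\eqref{eq:reduced} with $\rank B_r=m$ whose order $r$ is even or at least $m+7$. They apply with $z_r=x$ to any plant with these properties, provided that $A+BK_0$ satisfies Assumption~\ref{ass:nonres}. For such plants they give the sharp number of lines for the rank condition of~\cite{Jiang}.
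\end{remark}

\section{Numerical Example}

The aircraft benchmark of~\cite{Chen} has $n=4$ and $m=p=2$. Thus $r=12$, $d=14$ and $q=102$, and $102$ is the rank reported there. Table~\ref{tab:example} lists what the results above give under Assumption~\ref{ass:nonres}. The entries are evaluations of the formulas, not simulation results.

\begin{table}[ht]
\centering
\caption{Dimensions along the forced response for $n=4$ and $m=2$. Each sinusoid has a distinct positive frequency.}
\label{tab:example}
\begin{tabular}{@{}lll@{}}
\toprule
Exploration signal & Amplitudes & Dimension\\
\midrule
any $6$ sinusoids & almost all & $D_1=12$\\
any $7$ sinusoids & all & $\rho\le99$\\
$8$ sinusoids with a Sidon spectrum & almost all & $\rho=102$\\
harmonics $1,2,\dots,25$ & all & $\rho\le101$\\
odd harmonics $1,3,\dots,49$ & almost all & $\rho=99$\\
any $26$ sinusoids & almost all & $\rho=102$\\
the first $k\ge7$ odd harmonics & those of Proposition~\ref{prop:bad} & $\rho\le27$\\
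\bottomrule
\end{tabular}
\end{table}

Six sinusoids already reveal the linear dimension $12$. The Bellman regression needs $8$ if the frequencies are well chosen and $26$ if they are arbitrary.

\section{Conclusion}

The linear dimension $n(m+1)$ of the filtered vector has been extended to the quadratic regressors along one multisine experiment. For minimal plants with $n\ge2$, a nonresonant loop and generic amplitudes, $\lceil(q+1)/2\rceil$ spectral lines give full rank for all frequencies, and no smaller number does. Some questions remain open. Theorem~\ref{thm:main} gives only bounds on $\rho$ for a general spectrum below the threshold. Theorem~\ref{thm:degree} locates the threshold in degree $k$ only up to a factor of about $k$. The results concern exact rank and give no bound on conditioning or on the effect of noise.

\appendix
\section{Proof of Lemma~\ref{lem:labelling}}\label{app:labelling}

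We build the staircase from left to right out of blocks. Each block is a run of consecutive vertices that begins and ends with a center. The edge joining two consecutive blocks is called a \emph{link}.

\smallskip
\textbf{Step 1: The first block.} Choose it from the following table. The second column lists the labels of its centers from left to right. The third lists the numbers of leaves between consecutive centers.
\begin{center}
\begin{tabular}{@{}lll@{}}
\toprule
Case & Labels & Leaves\\
\midrule
$r$ even & $m+2,\ m+1$ & $m$\\
$r$ odd, $m$ odd & $m+2,\ 2m+4,\ m+1$ & $m+1,\ m$\\
$r$ odd, $m$ even & $m+3,\ 2m+7,\ m+4,\ m+2,\ m+1$ & $m+2,\ m+2,\ 0,\ m$\\
\bottomrule
\end{tabular}
\end{center}
All labels are at most $d$, since $r\ge m+7$ in the last two cases. A center owns its loop, its edges to the leaves on both sides, and its edges to adjacent centers with smaller labels. Counting these shows that each center in the table owns exactly as many edges as its label. For instance, the counts in the last row are
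\[
1+(m+2),\quad 1+2(m+2)+2,\quad 1+(m+2)+1,\quad 1+m+1,\quad 1+m .
\]
The right end has the smallest label $m+1$, so it will not own a link.

The unused labels form runs of consecutive integers. The run lengths are $r-2$ in the first case, $m+1$ and $r-m-4$ in the second, and $m+2$ and $r-m-7$ in the third. All are even. The unused labels therefore split into pairs $\{L,L-1\}$, say $g$ of them, each with $L\ge m+4$.

\smallskip
\textbf{Step 2: The remaining blocks.} Append $g$ blocks, numbered $1,\dots,g$. Each has two centers, labelled $L$ and $L-1$ by one of the pairs. Give the $\lceil g/2\rceil$ largest pairs to the odd-numbered blocks and the other pairs to the even-numbered blocks. Put $L-3$ leaves in an odd-numbered block and $L-2$ leaves in an even-numbered block. If $g$ is odd, append one unlabelled center as a final block.

Every link has one end in an odd-numbered block and is owned by that end. In an even-numbered block, the two centers own
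\[
1+(L-2)+1=L\quad\text{and}\quad1+(L-2)=L-1
\]
edges. In an odd-numbered block, each center has one leaf fewer and owns one link, so the counts are the same.

Every label is now used, and each labelled center owns exactly as many edges as its label. The labelling is feasible and has $q$ owned edges. The only possible edge without an owner is the loop at the unlabelled center. The number $N$ of vertices thus satisfies $2N-1\in\{q,q+1\}$, which means $N=N_*$.

\smallskip
\textbf{Step 3: Fewer vertices.} Let $N<N_*$, so that $2N-1<q$. If $N\ge r$, delete the unlabelled center if it is present, and then delete leaves until $N$ vertices remain. The result is a staircase in which every edge is owned and no center has gained an edge.

If $2\le N<r$, use two centers with labels $d$ and $d-1$. They own $N$ and $N-1$ edges. If $N=1$, use one center with label $d$. In each case the labelling is feasible and has $2N-1$ owned edges. \qed

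\end{document}
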